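# STABILITY OF SIMULATED ANNEALING UNDER TEMPERATURE ERRORS: THE EXPONENT 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a noncompact space, simulated annealing is usually kept from escaping to infinity by a Foster–Lyapunov function common to all temperatures. We ask how accurately the cooling schedule must be followed when no such function is available. For the random walk Metropolis algorithm on $\mathbb R^k$, deterministic errors of size $n^{-a}$ in the inverse temperature are harmless for every positive continuous target vanishing at infinity if $a>1/4$, and can drive the chain to infinity if $a<1/4$. For errors that depend on the state, the critical exponent is $1/2$. We also show that geometric ergodicity at every temperature does not guarantee a common drift function.

*Keywords:* Simulated annealing; Metropolis algorithm; nonhomogeneous Markov chain; drift condition; free energy; ratchet

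2020 Mathematics Subject Classification: Primary 60J05; Secondary 65C40

## 1. Introduction

Convergence proofs for annealing on an unbounded space must first prevent the chain from wandering off. Andrieu, Breyer and Doucet [2] do this with a drift condition that holds at all temperatures simultaneously; see also [5]. For light-tailed targets $\pi$ with regular contours, they observe that the drift function $\pi^{-1/2}$ only improves on cooling [2, Lemma 5]. The chain is then stable however the inverse temperature varies above one. In this paper we determine what remains of this robustness for a general target.

Let $\pi$ be a probability density on $\mathbb R^k$. Put $U:=-\log(\pi/\max\pi)$, and let $\pi_\gamma$ be the probability density proportional to $e^{-\gamma U}$. For a proposal density $q$, the Metropolis kernel at inverse temperature $\gamma>0$ is

$$P_\gamma u(x):=u(x)+\int q(y-x)\,\alpha_\gamma(x,y)\,(u(y)-u(x))\,\mathrm dy,\qquad \alpha_\gamma(x,y):=e^{-\gamma(U(y)-U(x))_+}.$$

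We intend to follow a *nominal schedule* $(\beta_n)$, but the step from $X^{(n)}$ to $X^{(n+1)}$ is actually made with $P_{\gamma_n}$. Write $\mu_n$ for the law of $X^{(n)}$ and $\|\cdot\|$ for the total variation norm. We call the errors $\gamma_n-\beta_n$ *harmless* if, for every initial law,

$$\lim_{m\to\infty}\ \sup_{n>m}\ \|\mu_n-\mu_mP_{\beta_m}\cdots P_{\beta_{n-1}}\|=0. \tag{1}$$

In that case the laws $\mu_n$ are tight, and the algorithm samples or optimizes correctly (Corollary 1). We make three assumptions throughout.

**Assumption 1.** (Target.) *The density $\pi$ is positive and continuous, and tends to zero at infinity.*

No smoothness, rate of decay or regularity of contours is required. In particular, the kernels need not be geometrically ergodic.

**Assumption 2.** (Proposal.) *The density $q$ is symmetric, positive, continuous and bounded, and $\int|w|^3q(w)\,\mathrm dw<\infty$.*

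The third moment is needed only for the counterexamples. Section 2 uses the first.

**Assumption 3.** (Nominal schedule.) *We have $\beta_0>1$ and $0\le\beta_{n+1}-\beta_n=O(1/n)$.*

This covers the logarithmic schedules of [2], once they exceed one. It also covers constant schedules, that is, ordinary Metropolis sampling from $\pi_\beta$.

A comparison of path laws in the manner of Kakutani [8] shows that square summable errors are harmless. This gives the exponent $1/2$, which turns out to be correct when the errors may depend on the state. Our main result is that much larger errors are tolerated when they do not:

- every deterministic sequence of errors of size $O(n^{-1/4}(\log n)^{-3})$ is harmless (Theorem 1);
- in every dimension and for every proposal, there is a smooth target for which the errors $(-1)^nn^{-1/4}(\log n)^3$ send the chain to infinity with positive probability (Theorem 2).

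Roughly speaking, the first order effect of a deterministic error of size $\delta$ does not accumulate. At second order it can create a current of size $\delta^2$, which overcomes diffusion when $n\delta^2\gg\sqrt n$.

On bounded domains, and with a uniformly positive proposal, any temperature sequence tending to zero optimizes correctly [3]. On $\mathbb R^k$, annealed diffusions with exactly logarithmic cooling have been treated without drift conditions [6]. The general theory of adaptive algorithms allows irregular parameter sequences, but assumes a containment condition [17]; without such stability, perturbed samplers can be transient [9], [11]. So can walks among changing conductances [1], [7]. The mechanisms behind our counterexamples come from physics: they are the temperature ratchet [15] and the ratchet with state-dependent temperature [4]. We know of no earlier result that allows general errors beyond square summability without a stability hypothesis, or that identifies the exponent $1/4$.

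The paper is arranged as follows. In Section 2 we split the effect of one temperature error into a *dissipation term*, a *time change term* and a quadratic remainder. The first two are bounded in Subsections 2.1 and 2.2, and Theorem 1 is proved in Subsection 2.3. Section 3 contains the counterexamples. The last of them is geometrically ergodic at every temperature, yet transient when two temperatures are alternated.

## 2. Stability under general conditions

In this section $N$ is a large integer and $\ell:=\log N$. Positive constants $c,C$ may change from line to line and do not depend on $N$. Measures have mass at most one and are identified with their densities when these exist. The symbol $\iint$ denotes integration against $q(y-x)\,\mathrm dx\,\mathrm dy$. Set

$$\nabla u(x,y):=u(y)-u(x),\qquad L_\beta:=P_\beta-I,\qquad \Gamma_\beta u(x):=\int P_\beta(x,\mathrm dy)\,(u(y)-u(x))^2 .$$

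For a density $\rho$, define the flux and the dissipation by

$$J(x,y):=\rho(x)\alpha_\beta(x,y),\qquad J^*(x,y):=J(y,x),\qquad D_\beta(\rho):=\iint(\sqrt J-\sqrt{J^*})^2 .$$

We call $\rho$ *regular* if $\sup\rho\le N^2$ and $\int|x|\rho(x)\,\mathrm dx\le N^2$. A Metropolis step increases these two quantities by at most $\sup q$ and $\int|w|q(w)\,\mathrm dw$, respectively.

For $0<\alpha\le1$ and $|\varepsilon|\le\frac14$, Taylor's formula gives

$$|\alpha^{1+\varepsilon}-\alpha|\le C|\varepsilon|\sqrt{\alpha(1-\alpha)},\qquad |\alpha^{1+\varepsilon}-\alpha-\varepsilon\alpha\log\alpha|\le C\varepsilon^2\sqrt\alpha . \tag{2}$$

Hence, for $\gamma=\beta(1+\varepsilon)$,

$$|P_\gamma u-P_\beta u|\le C|\varepsilon|\sqrt{\Gamma_\beta u},\qquad \mathrm{KL}(P_\gamma(x,\cdot)\mid P_\beta(x,\cdot))\le C\varepsilon^2, \tag{3}$$

where KL is relative entropy. For the second bound, a step is a function of the proposal and the acceptance indicator, and the relative entropy of the indicators is at most their $\chi^2$ divergence.

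**Proposition 1.** *Let $\rho$ be regular, $|u|\le1$, and $\gamma=\beta(1+\varepsilon)$ with $|\varepsilon|\le\frac14$. Then*

$$|\rho(L_\beta u)|\le\sqrt{D_\beta(\rho)\,\rho(\Gamma_\beta u)} \tag{4}$$

*and*

$$|\rho(P_\gamma u-P_\beta u)|\le C|\varepsilon|\,\ell\Big\{\sqrt{D_\beta(\rho)\,\rho(\Gamma_\beta u)}+\rho(|L_\beta u|)+N^{-2}\Big\}+C\varepsilon^2\sqrt{\rho(\Gamma_\beta u)}. \tag{5}$$

*Proof.* The Cauchy–Schwarz inequality gives

$$\iint|J-J^*|\,|\nabla u|\le2\sqrt{D_\beta(\rho)\,\rho(\Gamma_\beta u)}. \tag{6}$$

Since $\rho(L_\beta u)=\frac12\iint(J-J^*)\nabla u$, this proves (4).

By (2), the quantity $\rho(P_\gamma u-P_\beta u)$ differs from $\varepsilon\iint J\log\alpha_\beta\,\nabla u$ by at most the last term of (5). We now use a truncated form of the identity

$$\log\alpha_\beta(x,y)=\log J(x,y)-\log\rho(x).$$

Let $\tau:=N^{-4k-4}$ and $\lambda(t):=\log\max(t,\tau^2)$. Then

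$$J\log\alpha_\beta=J\lambda(J)-J\lambda(\rho(x))+R,\qquad |R|\le J\,|\log\alpha_\beta|\,\mathbf 1_{\{J<\tau^2\}}.$$

On $[0,N^2]$ we have $|\lambda|\le C\ell$, and $t\mapsto t\lambda(t)$ is $C\ell$-Lipschitz. By (6), therefore,

$$\iint J\lambda(J)\nabla u=\tfrac12\iint\big(J\lambda(J)-J^*\lambda(J^*)\big)\nabla u$$

contributes the first term of (5). Next,

$$\iint J\lambda(\rho(x))\nabla u=\rho(\lambda(\rho)L_\beta u)$$

contributes the second. Finally, $J<\tau^2$ implies $\rho(x)<\tau$ or $\alpha_\beta<\tau$. Splitting the space at $|x|=N^4$, we obtain

$$\iint|R|\le\int_{\{\rho<\tau\}}\rho+C\sqrt\tau\le C\tau N^{4k}+N^{-2}+C\sqrt\tau\le CN^{-2}. \qquad\square$$

The second term in (5) is the effect of running the chain at a slightly different, state-dependent speed, which explains its name. The unbounded function $U$ has been replaced in this estimate by the logarithm of a Lebesgue density, which is only of order $\log N$.

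### 2.1. Bounding the dissipation

The result of this subsection is Proposition 2. It is a version of the free energy method for annealing [13], and its unperturbed case rests on an entropy inequality of [14]. For $\beta>1$, put

$$G_\beta(\rho):=\rho(U)+\frac1{\beta-1}\int\Big(\rho\log\frac\rho\pi-\rho+\pi\Big).$$

Both terms are nonnegative, so $G_\beta$ is nonincreasing in $\beta$. The function $\phi(t)=t\log t-t+1$ satisfies $\phi(t')\le1+\phi(t)$ for $0\le t'\le t$. Consequently,

$$G_\beta(\rho')\le G_\beta(\rho)+\frac1{\beta-1}\qquad\text{if }0\le\rho'\le\rho. \tag{7}$$

**Proposition 2.** *If $G_\beta(\rho)<\infty$ and $\gamma=\beta(1+\varepsilon)$ with $|\varepsilon|\le\frac14$, then*

$$G_\beta(\rho P_\gamma)\le G_\beta(\rho)+\frac{C\varepsilon^2-c\,D_\beta(\rho)}{\beta-1}.$$

The rejection probability need not be bounded below, so we first establish two uniform forms of aperiodicity.

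**Lemma 1.** *There is $c>0$, depending only on $q$, such that*

1. *$I+P_\beta\ge cI$ on $L^2(\pi_\beta)$;*
2. *for every $x$, the measure $P_\beta(x,\cdot)\wedge P_\beta^2(x,\cdot)$ has mass at least $c$.*

*Proof.* For the stationary chain,

$$\langle g,(I+P_\beta)g\rangle=\tfrac12\mathrm E\big(g(X^{(0)})+g(X^{(1)})\big)^2.$$

Put $\psi:=g\sqrt{\pi_\beta}$. Consider a pair with $\pi(x)\ge\pi(y)$, and let $t^2=\pi_\beta(y)/\pi_\beta(x)$, $t>0$. The proposals from $x$ to $y$ and from $y$ to $x$ together contribute $q(y-x)$ times

$$(t\psi(x)+\psi(y))^2+2(1-t^2)\psi(x)^2\ \ge\ \tfrac12(\psi(x)+\psi(y))^2 .$$

Thus

$$\langle g,(I+P_\beta)g\rangle\ge\tfrac14\iint(\psi(x)+\psi(y))^2\ge\tfrac12(1+\inf\hat q)\int\psi^2,$$

where $\hat q$ is the characteristic function of $q$. It is continuous, never equals $-1$, and vanishes at infinity. This proves the first claim.

For the second, let $\theta:=\int\min(q,q*q)>0$ and run two steps from $x$. If the first proposal is rejected with probability at least $\theta/4$, then $P_\beta^2(x,\cdot)\ge\frac\theta4P_\beta(x,\cdot)$. If the second is, then $X^{(2)}=X^{(1)}$ with probability at least $\theta/4$. Otherwise the two laws are within $\theta/4$ and $\theta/2$, respectively, of those of the free random walk. In each case their overlap is at least $\theta/4$. $\square$

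*Proof of Proposition 2.* The difference between $(\beta-1)G_\beta(\rho)$ and $\int\rho\log(\rho/\pi_\beta)$ depends on $\rho$ only through its mass. By homogeneity we may take this mass to be one. Set $\rho':=\rho P_\gamma$, and consider the following laws of a pair $(x,y)$:

$$A:=\rho(\mathrm dx)P_\beta(x,\mathrm dy),\qquad A':=\rho(\mathrm dx)P_\gamma(x,\mathrm dy),\qquad B:=\rho'(\mathrm dy)P_\beta(y,\mathrm dx).$$

The law $A_0:=\pi_\beta(\mathrm dx)P_\beta(x,\mathrm dy)$ is symmetric. Applying the chain rule to $\mathrm{KL}(A'\mid A_0)$ in both orders gives

$$\mathrm{KL}(\rho'\mid\pi_\beta)-\mathrm{KL}(\rho\mid\pi_\beta)=\mathrm{KL}(A'\mid A)-\mathrm{KL}(A'\mid B).$$

By (3), $\mathrm{KL}(A'\mid A)\le C\varepsilon^2$. Relative entropy dominates the squared Hellinger distance, so the triangle inequality gives

$$\mathrm{KL}(A'\mid B)\ge\tfrac12\int(\sqrt{\mathrm dA}-\sqrt{\mathrm dB})^2-C\varepsilon^2 .$$

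With $g:=\sqrt{\rho/\pi_\beta}$ and $g':=\sqrt{\rho'/\pi_\beta}$, the last integral equals $\int(g(x)-g'(y))^2\,\mathrm dA_0$. Among functions of $y$, the best approximation to $g(x)$ in $L^2(A_0)$ is $P_\beta g(y)$. By Lemma 1 and the spectral theorem, the integral is therefore at least

$$\langle g,(I-P_\beta^2)g\rangle\ge c\,\langle g,(I-P_\beta)g\rangle=\tfrac c2D_\beta(\rho). \qquad\square$$

### 2.2. Bounding the time change term

Fix a *window*, by which we mean integers $m,M$ with

$$N\le m<M\le2N,\qquad M-m\le N/\ell^2 .$$

From now on, a time index $j$ on $P,L,\Gamma,D$ or $G$ stands for $\beta_j$. In the window, $\beta_j\le C\ell$ and, by (3), consecutive kernels $P_j$ differ by $O(1/N)$ as operators on bounded functions. Fix a function $g$ with $|g|\le1$, and define

$$u_M:=g,\qquad u_j:=P_ju_{j+1}\quad(j<M).$$

Given $j\in[m,M]$ and a measure $\nu_j$, its *nominal flow* is defined by $\nu_{i+1}:=\nu_iP_i$ for $i\ge j$.

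**Proposition 3.** *Suppose that $\nu_j,\dots,\nu_M$ are regular and that $G_j(\nu_j)\le E$, where $E\ge1$. Then*

$$\nu_j(|L_ju_j|)\le\frac{C\sqrt{\ell E}}{M-j+1}.$$

This is a nonhomogeneous, entropic analogue of the $L^p$ analyticity of symmetric Markov semigroups [10]. Its proof uses the next lemma, which holds for arbitrary measures.

**Lemma 2.** *Put $T:=M-j+1$ and $j':=j+\lceil T/2\rceil-1$. Every nominal flow satisfies*

$$\sum_{i=j}^M\nu_i(\Gamma_iu_i)\le C \tag{8}$$

*and*

$$|\nu_j(L_ju_j)|\le\frac2T\sum_{i=j}^{j'}|\nu_i(L_iu_i)|+\sum_{i=j+1}^{j'}|\nu_i(P_{i-1}u_i-P_iu_i)|. \tag{9}$$

*Moreover,*

$$\sup|L_ju_j|\le CT^{-1/2}. \tag{10}$$

*Proof.* Let $i<M$ and write $P=P_i$. We have

$$\Gamma_iu_i=\big[P(u_i^2)-(Pu_i)^2\big]+(P^2u_{i+1}-Pu_{i+1})^2 .$$

If two probability measures have overlap at least $c$, the squared difference of the two means of a function is at most $2/c$ times the sum of its two variances. Using Lemma 1 and $Pu_i=u_{i-1}+O(1/N)$, we get

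$$\Gamma_iu_i\le C\Big\{\big[P(u_i^2)-u_{i-1}^2\big]+\big[P^2(u_{i+1}^2)-u_{i-1}^2\big]+\big[P(u_{i+1}^2)-u_i^2\big]\Big\}+O(1/N).$$

Put $y_i:=\nu_i(u_{i-1}^2)$ and $z_i:=\nu_i(u_i^2)$, both of which lie in $[0,1]$. Integration against $\nu_i$ gives

$$\nu_i(\Gamma_iu_i)\le C\{(y_{i+1}-y_i)+(y_{i+2}-y_i)+(z_{i+1}-z_i)\}+O(1/N).$$

The sum over $i<M$ telescopes, and the term $i=M$ is at most $4$. This proves (8).

Since $L_i$ commutes with $P_i$,

$$L_iu_i=P_i\big[L_{i+1}u_{i+1}+(P_i-P_{i+1})u_{i+1}\big].$$

Hence, for $j\le r\le M$,

$$\nu_j(L_ju_j)=\nu_r(L_ru_r)+\sum_{i=j+1}^r\nu_i(P_{i-1}u_i-P_iu_i).$$

Averaging over $j\le r\le j'$ gives (9).

Finally, take $\nu_j$ to be a point mass. By $|L_iu_i|\le\sqrt{\Gamma_iu_i}$, (3) and (8), the right side of (9) is at most $C(1/T+1/N)\sqrt T$. This proves (10). $\square$

*Proof of Proposition 3.* Put $S_i:=\nu_i(|L_iu_i|)$. By Proposition 2, $G_i(\nu_i)\le E$ for all $i\ge j$, so the hypotheses also hold at all later times in the window. We may thus argue by backward induction and assume that

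$$S_i\le\frac{K\sqrt{\ell E}}{M-i+1}\qquad(j<i\le M),$$

where $K$ is a constant to be chosen. This assumption is empty when $j=M$. It implies that $\sum_{i=j+1}^{j'}S_i\le K\sqrt{\ell E}$.

Let $\rho_j$ be the restriction of $\nu_j$ to either $\{L_ju_j>0\}$ or $\{L_ju_j<0\}$, and let $(\rho_i)$ be its nominal flow. Then $\rho_i\le\nu_i$, so $\rho_i$ is regular and $\rho_i(|L_iu_i|)\le S_i$. By (7) and Proposition 2 with $\varepsilon=0$,

$$\sum_{i=j}^MD_i(\rho_i)\le C\ell E .$$

Together with (8), this gives $\sum_i\sqrt{D_i(\rho_i)\rho_i(\Gamma_iu_i)}\le C\sqrt{\ell E}$.

Apply (9) to $(\rho_i)$. Bound the first sum by (4), and the second by (5) with $\varepsilon=O(1/N)$. Adding the results for the two restrictions and using $T\le2N/\ell^2$, we find

$$S_j\le\frac{C\sqrt{\ell E}}T+\frac{C\ell}N(1+K)\sqrt{\ell E}+\frac{CT}{N^2}\le C_1\Big(1+\frac K\ell\Big)\frac{\sqrt{\ell E}}T,$$

with $C_1$ independent of $K$. The induction closes with $K=2C_1$ as soon as $\ell\ge2C_1$. $\square$

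### 2.3. The stability result

We first compare the actual and nominal chains across one window. The sequence $(\gamma_n)$ is deterministic here, so that $\mu_{j+1}=\mu_jP_{\gamma_j}$.

**Proposition 4.** *Let $\delta:=\max_{m\le j<M}|\gamma_j-\beta_j|$. Suppose that $\mu_m$ has a density with $\sup\mu_m+\int|x|\mu_m\le N^2/2$, and that $1+N\delta^2+G_m(\mu_m)\le E$. Then*

$$\|\mu_M-\mu_mP_m\cdots P_{M-1}\|\le C\eta,\qquad \eta:=\delta\,\ell^{5/2}\sqrt E .$$

*Proof.* We may assume that $\eta\le1$, so that $\delta\le\ell^{-5/2}$. For large $N$, every law reached from $\mu_m$ in at most $N$ Metropolis steps is regular. All sums below are over $m\le j<M$. Proposition 2 gives

$$G_j(\mu_j)\le CE,\qquad \sum D_j(\mu_j)\le C\ell E .$$

We have $L_ju_{j+1}=L_{j+1}u_{j+1}+O(1/N)$. Apply Proposition 3 to the nominal flow started from $\mu_j$ at time $j+1$. Together with (10), this yields

$$\sum\mu_j(|L_ju_{j+1}|)\le C\ell^{3/2}\sqrt E,\qquad \sum\sup|L_ju_{j+1}|^2\le C\ell . \tag{11}$$

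Put $Q:=\sum\mu_j(\Gamma_ju_{j+1})$. By telescoping, (5), (11) and the Cauchy–Schwarz inequality,

$$\begin{aligned}|\mu_M(g)-\mu_m(u_m)|&\le\sum|\mu_j((P_{\gamma_j}-P_j)u_{j+1})|\\&\le C\delta\ell\big(\sqrt{\ell EQ}+\ell^{3/2}\sqrt E\big)+C\delta^2\sqrt{NQ}\\&\le C\eta\,(1+\sqrt Q/\ell).\end{aligned} \tag{12}$$

It remains to bound $Q$. The identity

$$\Gamma_ju_{j+1}=P_j(u_{j+1}^2)-u_j^2+(L_ju_{j+1})^2,$$

another telescoping sum and (11) give

$$Q\le C\ell+\sum|\mu_j((P_{\gamma_j}-P_j)(u_{j+1}^2))| .$$

For $|u|\le1$ we have $\Gamma_j(u^2)\le4\Gamma_ju$ and $L_j(u^2)=\Gamma_ju+2uL_ju$. The calculation in (12), applied to $u_{j+1}^2$, therefore shows that

$$Q\le C\ell+C\eta(1+\sqrt Q/\ell)+C\delta\ell Q .$$

Since $\eta\le1$ and $\delta\ell\le\ell^{-3/2}$, we obtain $Q\le C\ell$ for large $N$. Insert this in (12) and take the supremum over $g$. $\square$

**Theorem 1.** *Under Assumptions 1, 2 and 3, let $(\gamma_n)$ be a deterministic positive sequence with*

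$$\gamma_n-\beta_n=O\big(n^{-1/4}(\log n)^{-3}\big).$$

*Then (1) holds for every initial law.*

*Proof.* We first reduce to a convenient starting law. Fix $x$ and $\theta>0$. By continuity of $U$, a proposal from $x$ is accepted with probability at least $c_{x,\theta}e^{-\theta\gamma_n}$. Since $\gamma_n=O(\log n)$, these probabilities have infinite sum for small $\theta$. The chain therefore moves eventually, almost surely, and the mass of the singular part of $\mu_n$ tends to zero.

Given $\epsilon>0$, we can thus choose $n_0$ such that $\mu_{n_0}$ is within $\epsilon$ of a bounded, compactly supported probability density, and $|\gamma_n-\beta_n|\le\frac14$ for $n\ge n_0$. Replacing $\mu_{n_0}$ by this density changes the norm in (1) by at most $2\epsilon$ for $m\ge n_0$. It suffices to prove (1) after this replacement. Constants may now depend on the new density, for which $G_{n_0}(\mu_{n_0})<\infty$.

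For $N$ large and $N\le m\le2N$, we have $\sup\mu_m+\int|x|\mu_m\le CN$. Proposition 2 gives

$$G_m(\mu_m)\le C+C\sum_{n_0\le n<m}(\gamma_n-\beta_n)^2\le CN^{1/2}\ell^{-6}.$$

Proposition 4 therefore applies to every window, with $\delta\le CN^{-1/4}\ell^{-3}$ and $E=CN^{1/2}\ell^{-6}$. The error for one window is at most $C\ell^{-7/2}$.

Any subinterval of $[N,2N]$ can be divided into $O(\ell^2)$ windows. Markov kernels contract total variation, so the errors add, and their total is at most $C\ell^{-3/2}$. Summing over $N=2^i\ge m/2$ bounds the supremum in (1) by $C(\log m)^{-1/2}$. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 1, the laws $\mu_n$ are tight. If $\beta_n\equiv\beta$, then $\|\mu_n-\pi_\beta\|\to0$. If $\beta_n\to\infty$, then $\pi(X^{(n)})\to\max\pi$ in probability.*

*Proof.* Along a nominal flow started from a bounded, compactly supported density, $\nu_n(U)\le G_n(\nu_n)$ is bounded by Proposition 2. The sublevel sets of $U$ are compact, so this flow is tight. The approximation in the preceding proof extends this to every starting law, and (1) transfers tightness to $(\mu_n)$.

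The second assertion follows from (1) and the ergodicity of $P_\beta$ from every starting law [18].

For the third, fix $\epsilon>0$ and let $\psi:=\min((U-\epsilon)_+,1)$. Uphill moves increase $\psi$ by at most $\sup_{t\ge0}te^{-\gamma t}\le1/\gamma$ in expectation. Where $\psi>0$, every proposal into $\{U\le\epsilon\}$ is accepted. For each compact $K$ there is thus $c_K\in(0,1)$ with

$$\mu_{n+1}(\psi)\le(1-c_K)\mu_n(\psi)+c_K\mu_n(K^{\mathrm c})+1/\gamma_n .$$

Hence $\limsup_n\mu_n(\psi)\le\sup_n\mu_n(K^{\mathrm c})$, which can be made arbitrarily small. $\square$

Similarly, if the nominal chain tracks $\pi_{\beta_n}$ in total variation from every starting time and law, then by (1) so does the actual chain.

**Remark 1.** Suppose that $\gamma_n$ may depend on $X^{(0)},\dots,X^{(n)}$, with $|\gamma_n-\beta_n|\le\delta_n$ for a deterministic square summable sequence $(\delta_n)$. By (3), the chain rule for relative entropy and Pinsker's inequality, the supremum in (1) is at most $C(\sum_{n\ge m}\delta_n^2)^{1/2}$ for large $m$. State-dependent errors of size $n^{-a}$ are therefore harmless for $a>1/2$.

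## 3. Examples of escape

We now show that the exponents in Theorem 1 and Remark 1 cannot be lowered. The targets are obtained by adding a small, asymmetric, periodic ripple to a slowly growing potential. We compute the current generated by the ripple in Subsection 3.1, using the correctors of periodic homogenization. The examples follow in Subsections 3.2 and 3.3.

### 3.1. On the velocity in a periodic potential

Let $q_1$ be the density of the first coordinate of a proposal. For a smooth periodic function $W$ on $\mathbb R$, let $\mathcal C$ be the space of continuous functions with the same period, with the supremum norm. Write $\langle f\rangle$ for the mean over a period, and $\Delta_wf(z):=f(z+w)-f(z)$. For real $s$, define

$$K_sf:=f+\int q_1(w)e^{-s(\Delta_wW)_+}\Delta_wf\,\mathrm dw,\qquad b_s:=\int q_1(w)e^{-s(\Delta_wW)_+}\,w\,\mathrm dw .$$

When $s\ge0$, these are the Metropolis kernel for the potential $sW$ and its mean displacement. We also allow $s$ to be a function in $\mathcal C$, evaluated at the current point.

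**Lemma 3.** *There exist a trigonometric polynomial $W$, a function $\sigma\in\mathcal C$ with $|\sigma|\le1$, and constants $\kappa,s_0>0$ with the following property. For $|s|,|t|\le s_0$, there are $\chi_{s,t},\tilde\chi_{s,t}\in\mathcal C$, depending in a Lipschitz manner on $(s,t)$, such that*

$$b_{s+t}+K_{s+t}\chi_{s,-t}-\chi_{s,t}\ge\kappa t^2, \tag{13}$$

$$b_{s+t\sigma}+K_{s+t\sigma}\tilde\chi_{s,t}-\tilde\chi_{s,t}\ge\kappa t\qquad(t\ge0). \tag{14}$$

*Proof.* Take $W$ with mean zero. The convolution operator $K_0$ is compact on $\mathcal C$, and its eigenvalues on nonconstant Fourier modes lie in $(-1,1)$. Thus $I+K_0$ is invertible on $\mathcal C$, and $I-K_0$ is invertible on the functions of mean zero. Consider the linear system

$$b_{s\pm t}+K_{s\pm t}\chi_\mp-\chi_\pm=v,\qquad\langle\chi_++\chi_-\rangle=0, \tag{15}$$

with unknowns $\chi_\pm\in\mathcal C$ and $v\in\mathbb R$. Adding and subtracting the two equations shows that the system is invertible at $s=t=0$, where its solution is zero. Near this point it therefore has a unique solution, analytic in $(s,t)$. Write $\chi_{s,t}:=\chi_+$. By uniqueness, $\chi_-=\chi_{s,-t}$.

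Let $m_s$ be the probability measure on a period with density proportional to $e^{-sW}$. The expression $e^{-sW(z)}e^{-s(W(z')-W(z))_+}$ is symmetric in $z,z'$ for every real $s$. Hence $m_sK_s=m_s$ and $m_s(b_s)=0$. Integrating the two equations (15) against $m_{s\pm t}$ and adding, we obtain

$$2v=(m_{s-t}-m_{s+t})(\chi_{s,t}-\chi_{s,-t}).$$

Both factors vanish at $t=0$, so $v/t^2$ extends continuously to a neighbourhood of the origin. For (13), it suffices to make its value $\kappa_0$ at the origin positive.

We have $b_t=-tB+O(t^2)$, where

$$B:=\int q_1(w)\,w\,(\Delta_wW)_+\,\mathrm dw .$$

Subtracting the equations (15) at $s=0$ gives

$$\chi_{0,t}-\chi_{0,-t}=-2t(I+K_0)^{-1}B+O(t^2).$$

The density of $m_{-t}-m_t$ with respect to $m_0$ is $2tW+O(t^2)$. Hence $\kappa_0=-2\langle Bh\rangle$, where $h:=(I+K_0)^{-1}W$.

Write $(\Delta_wW)_+=\frac12\Delta_wW+\frac12|\Delta_wW|$. The first part contributes nothing to $\langle Bh\rangle$, because $h$ is obtained from $W$ by a real Fourier multiplier, which makes $\langle h\,\Delta_wW\rangle$ even in $w$. Symmetrizing the second part under $(z,w)\mapsto(z+w,-w)$ gives

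$$\kappa_0=\frac12\int q_1(w)\,w\,\big\langle|\Delta_wW|\,\Delta_wh\big\rangle\,\mathrm dw .$$

Now choose $W(z)=W_0(\omega z)$, where $W_0(z):=\sin z+\frac\theta2\sin2z$. The quantity $\langle|W_0'|W_0'\rangle$ vanishes at $\theta=0$, and its derivative in $\theta$ there is $2\langle|\cos z|\cos2z\rangle>0$. Fix a small $\theta>0$ for which it is positive. As $\omega\to0$, the two Fourier coefficients of $h(\cdot/\omega)$ converge to those of $W_0/2$. By dominated convergence,

$$\frac{\kappa_0}{\omega^2}\longrightarrow\frac14\,\langle|W_0'|W_0'\rangle\int|w|^3q_1(w)\,\mathrm dw>0 .$$

Fixing a small $\omega$ proves (13).

In particular, $B$ is not identically zero. Put $\sigma:=-B/\sup|B|$. As above, the system

$$b_{s+t\sigma}+K_{s+t\sigma}\tilde\chi-\tilde\chi=\tilde v,\qquad\langle\tilde\chi\rangle=0,$$

has a unique analytic solution near the origin. Integration against $m_s$ shows that $\tilde v=0$ when $t=0$. Differentiating at the origin and taking the mean gives $\partial_t\tilde v=-\langle\sigma B\rangle>0$. This proves (14). $\square$

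### 3.2. Vanishing temperature errors on $\mathbb R^k$

Take $W$ and $\sigma$ from Lemma 3. Choose a smooth potential which, up to an additive constant, satisfies

$$U(x)=\log^2|x|+e(x)W(x_1),\qquad e(x):=(\log|x|)^{-2}, \tag{16}$$

for large $|x|$, and which has a unique, nondegenerate global minimum. The density $\pi\propto e^{-U}$ satisfies Assumption 1, and has finite entropy and moments of all orders. It does not depend on the schedule.

**Theorem 2.** *Let $q$ satisfy Assumption 2, let $\pi$ be given by (16), and let $(\beta_n)$ be any schedule satisfying Assumption 3. Suppose that one of the following holds for all large $n$:*

1. *$\gamma_n=\beta_n+(-1)^n\delta_n$, where $\delta_n=n^{-1/4}(\log n)^3$, or $\delta_n=n^{-a}$ with $0<a<1/4$;*
2. *$\gamma_n=\beta_n+n^{-a}\sigma(X_1^{(n)})$, with $0<a<1/2$.*

*Then, for every initial law, $|X^{(n)}|\to\infty$ with positive probability.*

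*Proof.* Consider the first case, with $n$ large. Put

$$s_n(x):=\beta_ne(x),\qquad t_n(x):=(-1)^n\delta_ne(x).$$

Both are $O(1/\log n)$ on $\{|x|\ge\sqrt n\}$. Define

$$f_n(x):=x_1+\chi_{s_n(x),t_n(x)}(x_1)$$

on this set, and $f_n(x):=x_1$ elsewhere. Then $|f_n(x)-x_1|\le C$. We estimate the drift of $f_n(X^{(n)})$ on the region

$$R_n:=\{x:\ x_1\ge\sqrt n\log n,\ |x|\le n^2\}.$$

Let $x\in R_n$, and write $s=s_n(x)$ and $t=t_n(x)$. Proposals with $|w|>|x|/2$ contribute $O(|x|^{-2})$, both to this drift and to the left side of (13). For the other proposals, (16) gives

$$\gamma_n\big(U(x+w)-U(x)\big)=(s+t)\,\Delta_{w_1}W(x_1)+O\big(|w|\,n^{-1/2}\log n\big),$$

and, for $y\in\{x,x+w\}$,

$$|s_{n+1}(y)-s|+|t_{n+1}(y)+t|=O\big((1+|w|)\,n^{-1/2}\log n\big).$$

The function $z\mapsto e^{-z_+}$ is Lipschitz, $s+t>0$, and the corrector is Lipschitz in its parameters. Therefore (13) yields

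$$P_{\gamma_n}f_{n+1}(x)-f_n(x)\ \ge\ \kappa t^2-Cn^{-1/2}\log n\ \ge\ c\,n^{-1/2}\log^2n . \tag{17}$$

In the last step we used $e(x)\ge(2\log n)^{-2}$ on $R_n$.

In the second case, take $t_n(x):=n^{-a}e(x)$ and replace $\chi$ by $\tilde\chi$. The same estimates hold with $s+t\sigma(x_1)$ in place of $s+t$, and with $t_{n+1}(y)-t$ in place of $t_{n+1}(y)+t$. By (14), the term $\kappa t^2$ becomes $\kappa t$. Since $a<1/2$, the final bound in (17) holds again.

Put $r_n:=c'\sqrt n\log^2n$, with $c'$ so small that the right side of (17) is at least $4(r_{n+1}-r_n)$. Fix a large $m$. Since $q$ and $\pi$ are positive, the event

$$\{X_1^{(m)}\ge4r_m,\ |X^{(m)}|\le m\}$$

has positive probability. Condition on it, and let $(Z_n)_{n\ge m}$ be the martingale part of $f_n(X^{(n)})$, with $Z_m=0$. Its increments have bounded conditional variance. The Hájek–Rényi and Markov inequalities show that, with probability at least

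$$1-C\sum_{n\ge m}(r_n^{-2}+n^{-3})>0,$$

we have $|Z_n|\le r_n$ and $|X^{(n+1)}-X^{(n)}|\le n$ for all $n\ge m$.

On this event, $|X^{(n)}|\le n^2$. If $X^{(i)}\in R_i$ for $m\le i<n$, summing (17) gives $X_1^{(n)}\ge3r_n-C$, so that $X^{(n)}\in R_n$ too. By induction this lower bound holds for all $n\ge m$. $\square$

For this target the nominal flows are tight by Corollary 1, while $(\mu_n)$ is not, so (1) fails. The critical exponent is therefore $1/4$ for deterministic errors and $1/2$ for state-dependent errors.

**Remark 2.** The powers of the logarithm in Theorems 1 and 2 have not been optimized. Our results do not decide the case of deterministic errors of order exactly $n^{-1/4}$.

### 3.3. Two fixed temperatures on $\mathbb R^k$

When the errors do not vanish, the current can overcome a linear potential. This shows that the simultaneous drift condition of [2] is strictly stronger than geometric ergodicity at each temperature.

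**Proposition 5.** *Let $q$ satisfy Assumption 2, and let $\gamma,\gamma'$ be distinct positive numbers. There is a smooth density $\pi$ such that $P_\beta$ is geometrically ergodic for every $\beta>0$, while the chain that alternates $P_\gamma$ and $P_{\gamma'}$ satisfies*

$$\liminf_{n\to\infty}X_1^{(n)}/n>0\qquad\text{almost surely.}$$

*In particular, $P_\gamma$ and $P_{\gamma'}$ satisfy no common drift condition towards a bounded set.*

*Proof.* Put $U_0(x):=\theta\sqrt{1+|x|^2}$, and take

$$\pi(x)\propto\exp\big(-U_0(x)-\epsilon W(x_1)\big).$$

Choose $\epsilon>0$ so small that Lemma 3 applies to $s=\epsilon(\gamma+\gamma')/2$ and $t=\epsilon(\gamma-\gamma')/2$. Since $U_0$ is $\theta$-Lipschitz, (13) shows that the process

$$X_1^{(n)}+\chi_{s,(-1)^nt}(X_1^{(n)})$$

has drift at least $\kappa t^2-C\theta$ at every point. Choose $\theta>0$ so that this is positive. The strong law for martingales with bounded conditional variances then gives the linear escape. A common drift condition would force infinitely many visits to a bounded set, so none exists.

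It remains to check geometric ergodicity. For the Metropolis kernel $P$ with potential $\beta U_0$, take $V=e^{\beta U_0/2}$, as in [12]. If $|x|\to\infty$ and $x/|x|\to\xi$, dominated convergence and the symmetry of $q$ give

$$\frac{PV(x)}{V(x)}\longrightarrow1-\frac12\int q(w)\big(1-e^{-\beta\theta|w\cdot\xi|/2}\big)^2\,\mathrm dw<1 .$$

Compact sets are small, so $P$ is geometrically ergodic. For irreducible, aperiodic, reversible kernels, geometric ergodicity is equivalent to an absolute spectral gap in $L^2$ [16]. Adding the bounded function $\epsilon W(x_1)$ to $U_0$ changes variances and Dirichlet forms by bounded factors, and so preserves the gap at $1$. Lemma 1 supplies the gap at $-1$. $\square$
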